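# Efficient Estimation of Dynamic Panels with Latent Groups and Unknown Spatial Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies panel error-correction models with latent groups, unrestricted fixed effects, spatially dependent errors, and exogenous covariates that may be stationary or integrated. We construct an estimator that attains the Gaussian information bound of an oracle who knows both the group memberships and the $N\times N$ error covariance matrix. The number of periods $T$ must diverge, but the number of units $N$ is unrestricted. Long-run coefficients on integrated covariates converge at rate $\sqrt N\,T$, compared with $T$ for the composite quasi-likelihood estimator of Chu (2017). The limit is centered normal. The errors need not be Gaussian, and neither the number of groups nor the orders of integration need be known. We also show that no result of this kind can hold for all $N$ if past outcomes feed back freely into the covariates.

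# 1 Introduction

This paper determines how precisely a panel error-correction model can be estimated when the units fall into latent groups and the errors are spatially dependent. A leading case is

$$\Delta y_{it}=\mu_i+\phi_{g_i}(y_{i,t-1}-\theta_{g_i}^\top x_{it})+\delta_{g_i}^{*\top}\Delta x_{it}+\epsilon_{it},\qquad i\le N,\ t\le T,\tag{1.1}$$

where the labels $g_i\in\{1,\dots,G\}$ and the fixed effects $\mu_i$ are unknown.

Chu (2017) estimates this model by a composite quasi-likelihood (CQL) built from cross-sectional averages. The main result there is an oracle property: the CQL estimator has the same centered limit as it would with known labels (Theorems 2, 4, 7 and 10). That result has three limitations. With integrated covariates, the long-run coefficients converge at rate $T$ however large $N$ is. The estimator makes no use of the spatial covariance. Finally, $N$ may grow at most like a power of $T$, and at most like $T$ in the integrated case. We remove all three limitations with a different estimator.

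**Heuristics**

When $N$ is huge relative to $T$, a bias that is small for one unit can exceed the standard error of the pooled estimator. Fixed effects, estimated covariances and misclassification each cause such a bias. We therefore use estimating equations whose mean is exactly zero. The first two biases are avoided by estimating the covariances on early periods and removing the fixed effects with later ones.

To avoid the third, each unit receives a signed weight computed from the last periods. The weight is close to one if the unit's label is right, and has mean zero if the label is wrong. It must also be independent of the errors in the estimation periods, although lagged outcomes carry those errors forward indefinitely. We obtain this independence by filtering the data with the product of all $G$ autoregressive polynomials. Given the covariates, the filtered series has finite memory whatever the unit's group.

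**Relation to the Existing Works**

The oracle theorems of Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016) rest on classifying all units correctly. The same is true of the extensions to cointegrated panels by Huang, Jin and Su (2020) and Huang, Jin, Phillips and Su (2021). Those two papers obtain the rate $\sqrt N\,T$ under growth restrictions and with bias corrections. They allow endogeneity, and the second allows common factors in the errors. We allow neither. Dzemski and Okui (2021) permit some misclassification in a model of group means, but assume $(\log T)^2\log N=o(T)$.

Bai, Choi and Liao (2021) study feasible generalized least squares in static homogeneous panels with unknown error correlation. They need no locations and allow serial correlation. They require $\log N=o(T)$, and implicitly $N=o(T)$ when the errors are skewed. For fixed $T$, Bakshi, Liu, Moitra and Yau (2023), Pesaran and Yang (2024) and Tang and Yu (2026) estimate heterogeneous dynamics from independent units, without an oracle efficiency result.

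Several of our ingredients are known. Products of conditionally independent measurements are standard in mixture models (Hall and Zhou, 2003). Products of candidate residuals appear in Vidal, Soatto, Ma and Sastry (2003), and products of autoregressive polynomials in Granger and Morris (1976). Forward demeaning is due to Arellano and Bover (1995). We split the sample as in Bickel (1982) and invert covariances locally as in Hu and Negahban (2017). The impossibility proof uses the description of feedback-robust moments in Bonhomme, Dano and Graham (2025); see also Chamberlain (2022).

**Contributions**

Theorem 2 is the main result. To our knowledge it is the first for this model to attain the information bound under an unknown spatial covariance, and the first oracle theorem for it with no condition linking $N$ to $T$. Theorem 1 shows that the rates and the variance cannot be improved under Gaussian errors. Theorem 3 shows that strict exogeneity cannot simply be dropped.

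**Outline**

Sections 2 and 3 give the notation and the model. Section 4 defines the estimator and Section 5 states the results. The proofs are in the Supplemental Material.

# 2 Notations

Limits are taken as $T\to\infty$ along an arbitrary sequence $N=N_T$. We write $|\cdot|$ for the Euclidean or spectral norm, $\|\cdot\|_r$ for the $L^r$ norm, $L$ for the lag operator, and $\mathbf e_c$ for the $c$th unit vector of $\mathbb R^G$. A *window* $I$ is a set of consecutive dates. The average of $X_{it}$ over $I$ is $\bar X_{iI}$, and its average over $1,\dots,T$ is $\bar X_i$. Constants never depend on $N$, $T$, units, dates or windows.

| Term | Meaning |
|---|---|
| negligible event | its probability is $O(T^{-K})$ for every $K$ |
| $Y=O_{\rm m}(a_T)$ | $\lVert Y\rVert_r\le C_ra_T$ for every $r\ge1$ |
| $Y=O_*(a_T)$ | $\Pr(\lvert Y\rvert>ua_T)\le C_K(u^{-K}+T^{-K})$ for all $u\ge1$ and every $K$ |
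| $Y$ is polynomially bounded | $Y=O_{\rm m}(T^b)$ for some $b$ |

Both orders obey the usual rules for sums and products, and $O_{\rm m}$ implies $O_*$, which implies $O_p$. An average of any number of $O_{\rm m}(a_T)$ terms is $O_{\rm m}(a_T)$. Changing $Y$ on a negligible event preserves $O_*$. Splitting at $|Y|=T^{1-b}$ and using the Cauchy–Schwarz inequality gives

$$Y\text{ polynomially bounded and }Y=O_*(T^{-b})\ \Longrightarrow\ Y=O_{\rm m}(T^{-b}).\tag{2.1}$$

# 3 Model and Assumptions

For known $p,q\ge0$, the model is

$$a_{g_i}(L)y_{it}=\mu_i+b_{g_i}(L)^\top x_{it}+\epsilon_{it},\qquad a_c(L)=1-\sum_{l=1}^p\lambda_{c,l}L^l,\quad b_c(L)=\sum_{l=0}^q\delta_{c,l}L^l.\tag{3.1}$$

Equivalently, $y_{it}=\mu_i+\beta_{g_i}^\top X_{it}+\epsilon_{it}$ with $X_{it}=(y_{i,t-1},\dots,y_{i,t-p},x_{it}^\top,\dots,x_{i,t-q}^\top)^\top\in\mathbb R^k$. The vector $\beta$ stacks $\beta_1,\dots,\beta_G$ and has true value $\beta_0$.

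The adjustment speeds are $\phi_c=-a_c(1)$ and the long-run coefficients are $\theta_c=b_c(1)/a_c(1)$. Put $\Lambda(\theta)=(\theta,\dots,\theta,\mathbb I,\dots,\mathbb I)^\top$, with $p$ copies of $\theta$ and $q+1$ identity matrices. Direct calculation gives

$$a_c(1)(\theta_c-\theta_{0,c})=\Lambda(\theta_{0,c})^\top(\beta_c-\beta_{0,c}).\tag{3.2}$$

The units have distinct known locations $s_i\in\mathbb Z^{d_v}$. Put $\rho_{ij}=(1+|s_i-s_j|)^{-\alpha}$ for some unknown $\alpha>d_v$, so that $\sum_j\rho_{ij}\le C$. Let $\mathcal F_0$ be generated by the fixed effects, the initial outcomes, and the covariates at all dates $1-\max(p,q),\dots,T$. Write $E_0=E[\,\cdot\mid\mathcal F_0]$ and $\mathcal F_t=\mathcal F_0\vee\sigma(\epsilon_1,\dots,\epsilon_t)$, where $\epsilon_t=(\epsilon_{it})_{i\le N}$. Fix $c_0>0$.

**Assumption 1.** *The vectors $\epsilon_1,\dots,\epsilon_T$ are independent of each other and of $\mathcal F_0$. They have mean zero and a common covariance matrix $\Sigma$ with $\lambda_{\min}(\Sigma)\ge c_0$. Moreover, $\epsilon_{it}=O_{\rm m}(1)$, $\|v^\top\epsilon_t\|_4\le C|v|$ for all $v\in\mathbb R^N$, and $|\mathrm{Cov}(\epsilon_{it}^a,\epsilon_{jt}^b)|\le C\rho_{ij}$ for $a,b\in\{1,2\}$.*

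**Assumption 2.** *The number $G$ and the distinct vectors $\beta_{0,c}$ are fixed. The labels are nonrandom, and each group has at least $c_0N$ members. The roots of each $a_{0,c}$ lie outside the unit circle. The equilibrium error $z_{it}=y_{it}-\theta_{0,g_i}^\top x_{it}-\mu_i/a_{0,g_i}(1)$ is $O_{\rm m}(1)$ for $1-p\le t\le0$.*

**Assumption 3.** *The coordinates of $x_{it}$ split in a fixed but unknown way into $x^{(0)}_{it}$ and $x^{(1)}_{it}$, either of which may be empty. Put $K_0=Gp+q$. The following hold, with (b) and (c) required for all windows $I\subset\{K_0+2,\dots,T\}$ of length $m\ge T^{1/2}$.*

**(a)** *$x^{(0)}_{it}-x^{(0)}_{is}=O_{\rm m}(1)$ and $x^{(1)}_{it}-x^{(1)}_{is}=O_{\rm m}(|t-s|^{1/2})$.*

**(b)** *$1/\lambda_{\min}(m^{-1}\sum_{t\in I}\mathbf d_{it}\mathbf d_{it}^\top)=O_*(1)$, where $\mathbf d_{it}$ stacks $\Delta x_{it},\dots,\Delta x_{i,t-K_0}$.*

**(c)** *$1/\lambda_{\min}\big(m^{-2}\sum_{t\in I}(x^{(1)}_{it}-\bar x^{(1)}_{iI})(x^{(1)}_{it}-\bar x^{(1)}_{iI})^\top\big)=O_*(1)$.*

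The moment and covariance bounds in Assumption 1 hold for Gaussian fields with $|\Sigma_{ij}|\le C\rho_{ij}$. They also hold for linear fields $\sum_j\Gamma_{ij}e_{jt}$ with $|\Gamma_{ij}|\le C\rho_{ij}$ and independent centered $O_{\rm m}(1)$ innovations. Lemma 8 verifies Assumption 3 for standard $I(0)$ and $I(1)$ processes. Dependence of the covariates across units is unrestricted, so common stochastic trends are allowed.

These conditions are not nested with those of Chu (2017). We need strict exogeneity and variation of the covariates within each unit. We do not need identical distributions, exponential tails or spatial mixing of the covariates.

# 4 Estimation with Known/Unknown Group Memberships

Choose an integer $n\asymp T^{9/10}$. Cut the dates into consecutive windows $\mathsf A,\mathsf B,\mathsf C,\mathsf E_1,\dots,\mathsf E_G$, in this order. All have length $n$ except $\mathsf B$, which takes the remaining periods. Step 1 uses only $\mathsf A$, and its output $\widehat G$ replaces $G$ afterwards.

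**Step 1: pilot groups.** For each unit, regress $y_{it}$ on $X_{it}$ and a constant over $\mathsf A$. Let $\beta_i^\dagger$ be the minimum-norm least squares slope, and $\theta_i^\dagger$ the implied long-run coefficient (zero if undefined). Let $\widehat\Sigma_{ij}$ be the average product of the residuals of units $i$ and $j$.

Measure the distance between units by $|\beta^\dagger_i-\beta^\dagger_j|$. While some remaining unit has at least $N/T$ remaining units within distance $T^{-1/4}$, declare the first such unit a center and remove all units within $2T^{-1/4}$ of it. Let $\widehat G$ be the number of centers and $\widehat g_i$ the index of the center nearest to $i$. Let $\check\beta_c$ and $\check\theta_c$ be the coordinatewise medians of $\beta^\dagger_i$ and $\theta_i^\dagger$ over $\{i:\widehat g_i=c\}$.

**Step 2: instruments.** Put $\mathcal N_j=\{i:|s_i-s_j|\le T^{1/(10d_v)}\}$. Let row $j$ of $\widehat P$ be row $j$ of $(\widehat\Sigma_{\mathcal N_j\mathcal N_j}+T^{-1}\mathbb I)^{-1}$, extended by zeros. Define

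$$X_i^*=\bar X_{i\mathsf A}+\Lambda(\check\theta_{\widehat g_i})(\bar x_{i\mathsf B}-\bar x_{i\mathsf A}),\qquad \widehat Z_{it}=\mathbf e_{\widehat g_i}\otimes(X_{it}-X_i^*),\qquad W_{jt}=\sum_i\widehat P_{ji}\widehat Z_{it}.$$

**Step 3: weights.** For a trial value $\beta$, put

$$F(L)=(1-L)\prod_{c=1}^Ga_c(L),\qquad F_c=F/a_c,\qquad d_F=Gp+1.$$

For a polynomial $f=\sum_jf_jL^j$, write $\gamma_l(f)=\sum_jf_jf_{j+l}$. For two labels $g\ne h$, define

$$\begin{aligned}
f_{it}&=F(L)\{a_h(L)y_{it}-b_h(L)^\top x_{it}\},\\
\pi_{it}&=F_g(L)\{a_h(L)b_g(L)-a_g(L)b_h(L)\}^\top x_{it},\\
\kappa_l&=\gamma_0(F)\gamma_l(F_ga_h)-\gamma_l(F)\gamma_0(F_ga_h),\\
\chi_{it}&=f_{it}\Big[\pi_{it}+\sum_{l=1}^{d_F}\kappa_l\{\gamma_0(F)L^l-\gamma_l(F)\}(f_{it}-\pi_{it})\Big].
\end{aligned}$$

Let $\langle\cdot\rangle_h$ denote the average over $\mathsf E_h$ with its first $2d_F$ dates omitted. Put

$$\chi_i^{gh}(\beta)=\langle\chi_{it}\rangle_h,\qquad\nu_i^{gh}(\beta,\sigma^2)=\langle\pi_{it}^2\rangle_h+\sigma^2\sum_{l=1}^{d_F}\kappa_l^2 .$$

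The weight of unit $i$ is

$$w_i(\beta)=\prod_{h\ne\widehat g_i}\frac{\chi_i^{\widehat g_ih}(\beta)}{\widehat\nu_{ih}},\qquad\widehat\nu_{ih}=\max\{T^{-1},\nu_i^{\widehat g_ih}(\check\beta,\widehat\Sigma_{ii})\}.\tag{4.1}$$

**Step 4: reweighted regression.** Define

$$M(\beta)=\sum_jw_j(\beta)\sum_{t\in\mathsf B}W_{jt}\{\mathbf e_{\widehat g_j}\otimes(X_{jt}-\bar X_{j\mathsf C})\}^\top,$$

$$\Phi(\beta)=M(\beta)^{-1}\sum_jw_j(\beta)\sum_{t\in\mathsf B}W_{jt}(y_{jt}-\bar y_{j\mathsf C}).$$

The estimator $\widehat\beta$ is obtained by applying $\Phi$ to $\check\beta$ a total of $1+\lceil\log_2N\rceil$ times. The estimated information is $\widehat{\mathcal I}=\{M(\widehat\beta)+M(\widehat\beta)^\top\}/2$. If some step is undefined, set $\widehat\beta=0$ and $\widehat{\mathcal I}=\mathbb I$.

For fixed $G$, the number of arithmetic operations is polynomial in $N$ and $T$. With known memberships, take $\widehat g_i=g_i$ and $w_i\equiv1$.

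# 5 Asymptotic Theory

## 5.1 Known Group Membership

Put $P=\Sigma^{-1}$. Let $Z_t$ be the $N\times Gk$ matrix with rows $Z_{it}^\top$, where $Z_{it}=\mathbf e_{g_i}\otimes(X_{it}-E_0\bar X_i)$. Define

$$\mathcal S=\sum_{t=1}^TZ_t^\top P\epsilon_t,\qquad\mathcal I=E_0\sum_{t=1}^TZ_t^\top PZ_t,\qquad\widetilde\beta=\beta_0+\mathcal I^{-1}\mathcal S.$$

Suppose the errors are Gaussian and both the labels and $\Sigma$ are known. Then $\mathcal S$ differs from the score for $\beta$ by a linear combination of the scores for the fixed effects. It is orthogonal to those scores because $\sum_tE_0Z_t=0$. Thus $\mathcal S$ is the efficient score, $\mathcal I^{-1}$ is the exact conditional Cramér–Rao bound, and $\widetilde\beta$ is the ideal oracle estimator.

Let $\Lambda_c^{(1)}$ collect the columns of $\Lambda(\theta_{0,c})$ that correspond to $x^{(1)}$. The rates are described by

$$D=\mathrm{diag}(D_1,\dots,D_G),\qquad D_c=\big(T\,\mathbb I+T^2\Lambda_c^{(1)}\Lambda_c^{(1)\top}\big)^{1/2},\qquad J=N^{-1}D^{-1}\mathcal ID^{-1}.$$

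**Theorem 1 (Information Bound).** *Let Assumptions 1–3 hold.*

**(a)** *$|J|+|J^{-1}|=O_p(1)$. The law of $\mathcal I^{-1/2}\mathcal S$ given $\mathcal F_0$ converges weakly, in probability, to $N(0,\mathbb I)$.*

**(b)** *Suppose the errors are Gaussian. Let $E_\tau$ be the expectation, given $\mathcal F_0$, under slopes $\beta_\tau=\beta_0+\mathcal I^{-1/2}\tau$ and fixed effects $\mu_i-(\beta_{\tau,g_i}-\beta_{0,g_i})^\top E_0\bar X_i$. For every bounded, continuous, bowl-shaped loss $\ell\ge0$ and every estimator $\beta^*$, including those that use the labels and $\Sigma$,*

$$\lim_{H\to\infty}\liminf_{T\to\infty}E\sup_{|\tau|\le H}E_\tau\,\ell\big(\mathcal I^{1/2}(\beta^*-\beta_\tau)\big)\ge E\,\ell\big(N(0,\mathbb I)\big).$$

## 5.2 Unknown Group Membership

**Theorem 2 (Oracle Efficiency).** *Let Assumptions 1–3 hold, and let $T\to\infty$ with $N=N_T$ arbitrary. Then $\Pr(\widehat G=G)\to1$. After a permutation of the estimated labels,*

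$$\mathcal I^{1/2}(\widehat\beta-\widetilde\beta)\xrightarrow{p}0,\qquad\mathcal I^{1/2}(\widehat\beta-\beta_0)\xrightarrow{d}N(0,\mathbb I),\qquad\mathcal I^{-1/2}\widehat{\mathcal I}\,\mathcal I^{-1/2}\xrightarrow{p}\mathbb I .$$

**Corollary 1 (Error-Correction Parameters).** *Under the same conditions, the estimates implied by $\widehat\beta$ satisfy*

$$\widehat\phi_c-\phi_{0,c}=O_p\Big(\frac1{\sqrt{NT}}\Big),\qquad\widehat\theta^{(0)}_c-\theta^{(0)}_{0,c}=O_p\Big(\frac1{\sqrt{NT}}\Big),\qquad\widehat\theta^{(1)}_c-\theta^{(1)}_{0,c}=O_p\Big(\frac1{\sqrt N\,T}\Big).$$

*For fixed $v\ne0$ and $\widehat\psi=\mathbf e_c\otimes\Lambda(\widehat\theta_c)v$,*

$$\frac{-\widehat\phi_c\,v^\top(\widehat\theta_c-\theta_{0,c})}{(\widehat\psi^\top\widehat{\mathcal I}^{-1}\widehat\psi)^{1/2}}\xrightarrow{d}N(0,1).$$

**Remark 5.1.** Theorem 2 covers bounded $N$ as well as $N=\exp(\exp T)$. It does not assert that all units are classified correctly. The studentized statistic does not use the orders of integration.

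**Remark 5.2.** The locations are needed only to estimate $P$. If they are unknown, take $\widehat P=\mathbb I$. Lemmas 1–7 and the expansion (A.10) then hold with $P=\mathbb I$, so the rates in Corollary 1 are preserved.

We next allow feedback. Take $p=q=0$, a scalar covariate, $G=2$, $\beta_{0,1}\in[1,2]$ and $\beta_{0,2}=0$. Let $\mathcal M_{N,T}$ be the set of laws with the following properties:

- The units are independent, each group has at least $N/3$ members, and the $\mu_i$ are arbitrary constants.
- Each $\epsilon_{it}$ is standard normal and independent of $(x_{i1},\dots,x_{it},y_{i1},\dots,y_{i,t-1})$.
- The density of $(x_{i1},\dots,x_{iT})$ is at most twice the standard normal density on $\mathbb R^T$.

These laws satisfy Assumptions 1–3, except that errors may affect later covariates.

**Theorem 3 (Feedback).** *For every fixed $T$ and every $H>0$,*

$$\liminf_{N\to\infty}\ \inf_{\beta^*}\ \sup_{\mathcal M_{N,T}}\Pr\big(\sqrt N\,|\beta^*-\beta_{0,1}|>H\big)\ge\tfrac12 .$$

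Under feedback, therefore, no estimator is even $\sqrt N$-consistent over this class when $N_T$ grows fast enough.

# 6 Conclusion

With exogenous covariates, ignorance of the groups and of the spatial covariance has no first-order cost, whatever the size of the cross-section. The theory is asymptotic in $T$. The tuning exponents were chosen to simplify the proofs, and we make no claim about finite-sample performance. Serially correlated errors and common factors in the errors are not covered.

# Supplemental Material

# A Mathematical Proofs

Throughout, $T$ is large, and lag polynomials are evaluated at $\beta_0$ unless stated otherwise. The results (K1)–(K6) are stated in Section A.4.

## A.1 Proofs of Results in Section 5.1

Put $\epsilon_{it}=0$ for $t\le0$ and $u_{it}=a_{g_i}(L)^{-1}\epsilon_{it}$. The coefficients of this filter decay geometrically, and

$$X_{it}-E_0X_{it}=(u_{i,t-1},\dots,u_{i,t-p},0,\dots,0)^\top.\tag{A.1}$$

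The definition of $D_c$ gives $|D_c^{-1}|\le T^{-1/2}$ and $|D_c^{-1}\Lambda_c^{(1)}|\le T^{-1}$. By Assumption 1 and (K4), $P$ has bounded absolute row sums and eigenvalues bounded away from zero.

**Lemma 1.** *We have $X_{it}=k_i+\Lambda(\theta_{0,g_i})x_{it}+V_{it}$, where $k_i$ does not depend on $t$, $V_{it}=O_{\rm m}(1)$, and $\bar V_{iI}=O_{\rm m}(m^{-1/2})$ for windows of length $m$. Moreover, $\Delta y_{it}$, $\Delta X_{it}$ and $\sqrt TD_{g_i}^{-1}(X_{it}-X_{is})$ are $O_{\rm m}(1)$.*

**Proof of Lemma 1.** Drop the group index. Since $b(1)=a(1)\theta$, there is a polynomial $b^*$ with $b(L)-a(L)\theta=(1-L)b^*(L)$. Hence

$$a(L)z_{it}=b^*(L)^\top\Delta x_{it}+\epsilon_{it}.$$

Stability and the initial condition give $z_{it}=O_{\rm m}(1)$. Now sum the equation over $I$. The left side is $a(1)m\bar z_{iI}+O_{\rm m}(1)$. The right side is $O_{\rm m}(m^{1/2})$, by telescoping, Assumption 3(a) and (K1). Thus $\bar z_{iI}=O_{\rm m}(m^{-1/2})$.

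Take $V_{it}$ to have entries $z_{i,t-l}+\theta^\top(x_{i,t-l}-x_{it})$ and $x_{i,t-l}-x_{it}$. Its bounds follow by telescoping again. The last claims follow from the decomposition and the bounds on $D_c^{-1}$. ■

**Lemma 2.** *Let $m\in\{n,T\}$, and let $\widetilde X$ be the demeaned matrix with rows $X_{it}^\top$, $t\le m$. There is $K_i=O_*(1)$ such that, for all $v$,*

$$\sqrt m\,|v|+m|\Lambda_{g_i}^{(1)\top}v|\le K_i|\widetilde Xv|.\tag{A.2}$$

*For $m=n$, we also have $|\widetilde X(\beta_i^\dagger-\beta_{0,g_i})|=O_*(1)$.*

**Proof of Lemma 2.** Let $\epsilon=(\epsilon_{it})_{t\le m}$, and let $U$ be the $m\times p$ matrix of lags of $u_{it}$. Let $\Pi$ project onto the span of the constant vector and the columns of $(E_0X_{it}^\top)_{t\le m}$. This projection is $\mathcal F_0$-measurable and has rank at most $k+1$. Applying (K1), given $\mathcal F_0$, to each vector of an orthonormal basis of its range gives $|\Pi\epsilon|+|\Pi U|=O_{\rm m}(1)$.

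Expanding $u_{it}$ and applying (K1) lag by lag also gives

$$U^\top\epsilon=O_{\rm m}(\sqrt m),\qquad m^{-1}U^\top U=\Sigma_{ii}\Omega_{g_i}+O_{\rm m}(m^{-1/2}).$$

Here $\Omega_c$ is the positive definite autocovariance matrix of the stationary autoregression with polynomial $a_c$ and unit innovation variance.

Split $v=(v_y,v_x)$, with $v_y\in\mathbb R^p$. By (A.1), there is $c_1>0$ such that, off a negligible event and for all $v$,

$$|\widetilde Xv|\ge|(\mathbb I-\Pi)\widetilde Xv|=|(\mathbb I-\Pi)Uv_y|\ge c_1\sqrt m\,|v_y|.$$

Differencing has operator norm at most two. Lemma 1 and Assumption 3(b) therefore give

$$\sqrt m\,|v_x|\le O_*(1)\big\{2|\widetilde Xv|+O_{\rm m}(\sqrt m)|v_y|\big\}.$$

This bounds the first term of (A.2). By Lemma 1, $\widetilde Xv$ differs from the demeaned series $x_{it}^{(1)\top}\Lambda_{g_i}^{(1)\top}v$ by a vector of norm at most $O_{\rm m}(\sqrt m)|v|$. Assumption 3(c) now bounds the second term.

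For $v=\beta_i^\dagger-\beta_{0,g_i}$, the normal equations and (A.2) give

$$|\widetilde Xv|^2=(\Pi\epsilon)^\top\widetilde Xv+\epsilon^\top(\mathbb I-\Pi)Uv_y\le O_*(1)|\widetilde Xv|.\qquad■$$

Define

$$\zeta_{it}=\sqrt TD^{-1}Z_{it},\qquad\omega_{jt}=\sum_iP_{ji}\zeta_{it},\qquad J^\circ=\frac1{NT}\sum_{j,t}\omega_{jt}\zeta_{jt}^\top,\qquad\xi=\frac1{\sqrt{NT}}\sum_{j,t}\omega_{jt}\epsilon_{jt}.$$

Then $J=E_0J^\circ$ and $\xi=N^{-1/2}D^{-1}\mathcal S$.

**Lemma 3.** *The variables $\zeta_{it}$, $\omega_{jt}$ and $J$ are $O_{\rm m}(1)$. Moreover, $J^\circ-J=O_{\rm m}(T^{-1/2})$, $|J^{-1}|=O_p(1)$ and $\xi=O_p(1)$.*

**Proof of Lemma 3.** By (A.1) and (K1), $\bar X_i-E_0\bar X_i=O_{\rm m}(T^{-1/2})$. The first claim follows from Lemma 1. Since $\omega_{jt}$ is $\mathcal F_{t-1}$-measurable and $|\Sigma|\le C$, we also get $E|\xi|^2\le C$.

By (A.1), $\zeta_{it}$ equals $E_0\zeta_{it}$ plus a geometrically weighted sum of past errors. Hence $\sum_t(\zeta_{it}\zeta_{jt}^\top-E_0\zeta_{it}\zeta_{jt}^\top)$ is a geometrically weighted sum of terms of the forms

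$$\sum_t(E_0\zeta_{it})\epsilon_{j,t-l},\qquad\sum_t(\epsilon_{i,t-l}\epsilon_{j,t-l'}-E\epsilon_{i,t-l}\epsilon_{j,t-l'}),$$

with $i$ and $j$ possibly exchanged. Each is a martingale with $O_{\rm m}(1)$ increments, so it is $O_{\rm m}(\sqrt T)$. Summing with weights $P_{ij}/(NT)$ bounds $J^\circ-J$.

A sum of squares is minimized by centering at the sample mean. Thus (A.2) with $m=T$ gives, for $v=(v_1,\dots,v_G)$,

$$v^\top J^\circ v\ge\lambda_{\min}(P)\,N^{-1}\sum_i|v_{g_i}|^2/K_i^2 .$$

By Markov's inequality, at least half of each group has $K_i\le u$, with probability at least $1-C(u^{-1}+T^{-1})$. Hence $1/\lambda_{\min}(J^\circ)=O_p(1)$, and the same holds for $J$. ■

**Proof of Theorem 1.** The vector $\xi$ is a martingale sum with predictable variance $J^\circ$, because $P\Sigma P=P$. By Assumption 1, the conditional fourth moments of its increments sum to at most

$$CT^{-2}\sum_t\Big(N^{-1}\sum_j|\omega_{jt}|^2\Big)^2=O_p(T^{-1}).$$

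Also $\mathcal I^{-1/2}\mathcal S=OJ^{-1/2}\xi$ for an $\mathcal F_0$-measurable orthogonal matrix $O$. By Lemma 3, this martingale satisfies the conditions of (K3).

Place the panels for all $T$ on one probability space. Every subsequence has a further subsequence along which those conditions hold conditionally on $\mathcal F_0$, almost surely. This proves (a).

In (b), the conditional log-likelihood ratio of $\tau$ to $0$ is exactly

$$\tau^\top\mathcal I^{-1/2}\mathcal S-\tfrac12\tau^\top OJ^{-1/2}J^\circ J^{-1/2}O^\top\tau .$$

Along the same subsequences, the conditional experiments are almost surely locally asymptotically normal with identity information. Apply (K5) to $\mathcal I^{1/2}(\beta^*-\beta_0)$, and then Fatou's lemma. ■

## A.2 Proofs of Results in Section 5.2

Call unit $i$ *good* if

$$|\beta_i^\dagger-\beta_{0,g_i}|+|\theta_i^\dagger-\theta_{0,g_i}|\le T^{-2/5},\qquad|\theta_i^{\dagger(1)}-\theta_{0,g_i}^{(1)}|\le T^{-4/5}.$$

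Let $\mathcal E\in\mathcal F_n$ be the event that fewer than $N/T$ units are not good.

**Lemma 4.** *The event $\mathcal E^c$ is negligible. On $\mathcal E$ we have $\widehat G=G$ and, after an $\mathcal F_n$-measurable relabeling,*

$$|\check\beta_c-\beta_{0,c}|+|\check\theta_c-\theta_{0,c}|\le CT^{-2/5},\qquad|\check\theta_c^{(1)}-\theta^{(1)}_{0,c}|\le CT^{-4/5}.\tag{A.3}$$

*For each $i$, the event $\mathcal E\cap\{\widehat g_i\ne g_i\}$ is negligible.*

**Proof of Lemma 4.** By Lemma 2 and (3.2), the errors of $\beta_i^\dagger$ and $\theta_i^\dagger$ are $O_*(T^{-9/20})$, and that of $\theta_i^{\dagger(1)}$ is $O_*(T^{-9/10})$. So each unit is good off a negligible event. Markov's inequality, applied to the fraction of units that are not good, shows that $\mathcal E^c$ is negligible.

On $\mathcal E$, every new center is within $T^{-1/4}$ of a remaining good unit, say of group $c$. It therefore removes all good units of group $c$ and no good unit of another group. The procedure cannot stop while the good units of some group remain, since these number at least $N/T$ and are within $2T^{-2/5}$ of each other.

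There is thus one center per group, and all good units are labeled correctly. They form a majority in each estimated group, which gives (A.3). ■

Off $\mathcal E$, redefine $\widehat P=0$, $\widehat Z_{it}=0$, $\widehat g_i=g_i$ and $w_i\equiv1$. This does not affect any limit. All variables in Steps 2 and 3, evaluated at $\beta_0$, that enter the bounds below are then polynomially bounded. By (2.1), an $O_{\rm m}$ bound for unit $i$ need only be checked on $\mathcal E\cap\{\widehat g_i=g_i\}$. No union bound over all $N$ units is taken.

Put $\widehat\zeta_{it}=\sqrt TD^{-1}\widehat Z_{it}$, $\widehat\omega_{jt}=\sqrt TD^{-1}W_{jt}$ and $\eta=\min\{1,(\alpha-d_v)/d_v\}/10$.

**Lemma 5.** *The differences $\widehat\zeta_{it}-\zeta_{it}$ and $\widehat\omega_{jt}-\omega_{jt}$ are $O_{\rm m}(T^{-\eta})$. Moreover, $T^{-1}\sum_{t\in\mathsf B}\widehat\omega_{jt}=O_{\rm m}(T^{-3/10})$.*

**Proof of Lemma 5.** For a correctly labeled unit of group $c$, Lemma 1 and (A.3) give

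$$\bar X_{i\mathsf B}-X_i^*=\{\Lambda(\theta_{0,c})-\Lambda(\check\theta_c)\}(\bar x_{i\mathsf B}-\bar x_{i\mathsf A})+\bar V_{i\mathsf B}-\bar V_{i\mathsf A}=O_{\rm m}(T^{-3/10}).$$

Next, $\bar X_i-\bar X_{i\mathsf B}=T^{-1}\sum_{t\notin\mathsf B}(X_{it}-\bar X_{i\mathsf B})$, so $\sqrt TD_c^{-1}(\bar X_i-\bar X_{i\mathsf B})=O_{\rm m}(n/T)$. Since $\bar X_i-E_0\bar X_i=O_{\rm m}(T^{-1/2})$, we obtain

$$\widehat\zeta_{it}-\zeta_{it}=O_{\rm m}(T^{-1/10}),\qquad T^{-1}\sum_{t\in\mathsf B}\widehat\zeta_{it}=O_{\rm m}(T^{-3/10}).\tag{A.4}$$

The residual vector of unit $i$ differs from its error vector by a projection of the latter. That projection is polynomially bounded, and its norm is $O_*(1)$ by Lemma 2. Hence $\widehat\Sigma_{ij}-\Sigma_{ij}=O_{\rm m}(n^{-1/2})$.

Write $\mathcal N=\mathcal N_j$, a set of at most $CT^{1/10}$ units. Bounding by the Frobenius norm gives $|\widehat\Sigma_{\mathcal{NN}}-\Sigma_{\mathcal{NN}}|=O_{\rm m}(T^{-7/20})$. The inverse in Step 2 has norm at most $T$. By (2.1) and $\lambda_{\min}(\Sigma_{\mathcal{NN}})\ge c_0$, it differs from $\Sigma_{\mathcal{NN}}^{-1}$ by $O_{\rm m}(T^{-7/20})$.

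Since $\Sigma P=\mathbb I$, column $j$ of $\Sigma_{\mathcal{NN}}^{-1}$ equals $P_{\mathcal Nj}+\Sigma_{\mathcal{NN}}^{-1}\Sigma_{\mathcal{NN}^c}P_{\mathcal N^cj}$. By (K4), both the last term and $P_{\mathcal N^cj}$ have $\ell^1$ norm at most $C\sum_{i\notin\mathcal N}\rho_{ij}\le CT^{-\eta}$. Therefore

$$\sum_i\|\widehat P_{ji}-P_{ji}\|_r\le C_rT^{-\eta}\quad\text{for every }r.$$

Combine this with (A.4), using the inequalities of Hölder and Minkowski. ■

Let $\mathcal H=\mathcal F_{\max\mathsf C}$, $w_j=w_j(\beta_0)$ and $\bar w_j=E[w_j\mid\mathcal H]$.

**Lemma 6.**

**(a)** *$\bar w_j$ is $\mathcal F_n$-measurable, and $\bar w_j=0$ whenever $\widehat g_j\ne g_j$.*

**(b)** *$w_j-1=O_{\rm m}(T^{-2/5})$. The function $w_j(\beta)$ is a polynomial of bounded degree with $O_{\rm m}(1)$ coefficients.*

**(c)** *$|\mathrm{Cov}(w_i,w_j\mid\mathcal H)|\le n^{-1}\rho_{ij}\Upsilon_i\Upsilon_j$, where $\Upsilon_j=O_{\rm m}(1)$.*

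**Proof of Lemma 6.** It suffices to work on $\mathcal E$.

(a) Let $g_j=c$ and consider any pair $g\ne h$. Write $F=F_ca_c$ and use (3.1). The factor $1-L$ removes $\mu_j$, which leaves

$$f_{jt}=F_c(L)\{a_h(L)b_c(L)-a_c(L)b_h(L)\}^\top x_{jt}+F_c(L)a_h(L)\epsilon_{jt}.\tag{A.5}$$

The polynomial $F_ca_h$ has degree at most $d_F$. Thus, for every $c$, $\chi_j^{gh}(\beta_0)$ depends only on the covariates and on the errors of unit $j$ in $\mathsf E_h$. The labels $\widehat g_j$ and the normalizers $\widehat\nu_{jh}$ are $\mathcal F_n$-measurable. Given $\mathcal H$, the factors of (4.1) are therefore independent, with $\mathcal F_n$-measurable means.

If $c=h$, then $f_{jt}=F(L)\epsilon_{jt}$. All terms of $\chi_{jt}$ containing $\pi$ have mean zero, and so do the others, because

$$E\big[f_{jt}\{\gamma_0(F)f_{j,t-l}-\gamma_l(F)f_{jt}\}\big]=\Sigma_{jj}\{\gamma_0(F)\gamma_l(F)-\gamma_l(F)\gamma_0(F)\}=0.$$

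When $\widehat g_j\ne g_j$, the product (4.1) contains this factor. This proves (a).

(b) If $c=g$, then (A.5) reads $f_{jt}=\pi_{jt}+F_g(L)a_h(L)\epsilon_{jt}$. Hence

$$E[\chi_j^{gh}(\beta_0)\mid\mathcal H]=\langle\pi_{jt}^2\rangle_h+\Sigma_{jj}\sum_l\kappa_l^2=:\nu .$$

We claim that $1/\nu=O_*(1)$. This is clear if some $\kappa_l\ne0$. Otherwise $F_ga_h$ and $F$ have proportional autocovariances, so $|a_h/a_g|$ is constant on the unit circle. This ratio has no zero or pole in the closed unit disc and equals one at the origin. The maximum modulus principle gives $a_h=a_g$, and hence $b_h\ne b_g$. Then $\pi_{jt}$ is a fixed nonzero linear combination of the entries of $\mathbf d_{jt}$, and Assumption 3(b) proves the claim.

For all $c,g,h$, equation (A.5) shows that

$$\chi_j^{gh}(\beta_0)-E[\chi_j^{gh}(\beta_0)\mid\mathcal H]=\frac1n\sum_tl_{jt}\epsilon_{jt}+\frac1n\sum_{0\le t-s\le2d_F}q_{jst}(\epsilon_{js}\epsilon_{jt}-E\epsilon_{js}\epsilon_{jt}).\tag{A.6}$$

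Here $s,t\in\mathsf E_h$, the $q_{jst}$ are bounded constants, and the $l_{jt}$ are $\mathcal F_0$-measurable and $O_{\rm m}(1)$. By (K1), (A.6) is $O_{\rm m}(n^{-1/2})$.

The statistics $\chi_j^{gh}$ and $\nu_j^{gh}$ involve the data only through differences. By Lemma 1, they are polynomials in their arguments with $O_{\rm m}(1)$ coefficients. For a correctly labeled unit, (A.3) thus gives $\nu_j^{gh}(\check\beta,\widehat\Sigma_{jj})-\nu=O_{\rm m}(T^{-2/5})$. Off a negligible event, the truncation in (4.1) is inactive and $\widehat\nu_{jh}\ge\nu/2$. By (2.1), $1/\widehat\nu_{jh}=O_{\rm m}(1)$ and each factor of $w_j$ is $1+O_{\rm m}(T^{-2/5})$. This proves (b).

(c) Let $Q_{jh}$ be the factor of $w_j$ indexed by $h$, with $Q_{jh}=1$ for $h=\widehat g_j$. Let $\bar Q_{jh}$ be its conditional mean. Terms of (A.6) for two units are uncorrelated unless they involve the same set of dates. A single date contributes at most $Cn^{-2}\rho_{ij}(1+|l_{it}|)(1+|l_{jt}|)$ to the covariance, by Assumption 1. A pair of distinct dates contributes at most $Cn^{-2}\Sigma_{ij}^2$. The Cauchy–Schwarz inequality gives

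$$|\mathrm{Cov}(Q_{ih},Q_{jh}\mid\mathcal H)|\le n^{-1}\rho_{ij}\ell_{ih}\ell_{jh},\qquad\ell_{jh}=\frac C{\widehat\nu_{jh}}\Big(1+\frac1n\sum_tl_{jt}^2\Big)^{1/2}=O_{\rm m}(1),$$

where we put $\ell_{jh}=0$ for $h=\widehat g_j$. By independence across windows,

$$\mathrm{Cov}(w_i,w_j\mid\mathcal H)=\prod_h\{\bar Q_{ih}\bar Q_{jh}+\mathrm{Cov}(Q_{ih},Q_{jh}\mid\mathcal H)\}-\prod_h\bar Q_{ih}\bar Q_{jh}.$$

Every term in the expansion contains a covariance, and $\rho_{ij}/n\le1$. So (c) holds with $\Upsilon_j=\prod_h(|\bar Q_{jh}|+\ell_{jh})$. ■

Define

$$\begin{aligned}
H_j&=T^{-1}\sum_{t\in\mathsf B}\widehat\omega_{jt}\Big(\widehat\zeta_{jt}-n^{-1}\sum_{s\in\mathsf C}\widehat\zeta_{js}\Big)^\top,\\
S_j&=T^{-1/2}\sum_{t\in\mathsf B}\widehat\omega_{jt}(\epsilon_{jt}-\bar\epsilon_{j\mathsf C}),\\
R_j&=T^{-1/2}\sum_{t\in\mathsf B}\widehat\omega_{jt}(X_{jt}-\bar X_{j\mathsf C})^\top(\beta_{0,g_j}-\beta_{0,\widehat g_j}).
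\end{aligned}$$

Put $\bar M(\beta)=N^{-1}\sum_jw_j(\beta)H_j$ and $\Psi(\beta)=N^{-1}\sum_jw_j(\beta)(S_j+R_j)$. Substituting (3.1) into Step 4 gives, wherever the inverse exists,

$$\bar M(\beta)=N^{-1}D^{-1}M(\beta)D^{-1},\qquad D\{\Phi(\beta)-\beta_0\}=\bar M(\beta)^{-1}\Psi(\beta).\tag{A.7}$$

For $t\in\mathsf B$, $\widehat\omega_{jt}$ is $\mathcal F_{t-1}$-measurable. Also, $R_j$ is polynomially bounded and vanishes off a negligible event. Lemmas 3 and 5, with (K1), yield

$$S_j=O_{\rm m}(1),\qquad R_j=O_{\rm m}(1),\qquad H_j=T^{-1}\sum_{t=1}^T\omega_{jt}\zeta_{jt}^\top+O_{\rm m}(T^{-\eta}).\tag{A.8}$$

**Lemma 7.** $E|\sqrt N\,\Psi(\beta_0)-\xi|^2\le C(n^{-1}+T^{-2\eta}+n/T)$.

**Proof of Lemma 7.** Lemma 6(a) gives $\bar w_jR_j=0$ for every unit. Hence

$$\sqrt N\,\Psi(\beta_0)-\xi=\frac1{\sqrt N}\sum_j(w_j-\bar w_j)(S_j+R_j)+\Big(\frac1{\sqrt N}\sum_j\bar w_jS_j-\xi\Big)=:\mathcal T_1+\mathcal T_2 .$$

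The vectors $S_j+R_j$ are $\mathcal H$-measurable. By Lemma 6(c) and (A.8),

$$E|\mathcal T_1|^2\le\frac1{Nn}\sum_{i,j}\rho_{ij}E\big[\Upsilon_i\Upsilon_j|S_i+R_i||S_j+R_j|\big]\le\frac Cn .$$

Next, $\mathcal T_2=(NT)^{-1/2}\sum_{j,t}d_{jt}\epsilon_{jt}$, where

$$d_{jt}=\begin{cases}\bar w_j\widehat\omega_{jt}-\omega_{jt},&t\in\mathsf B,\\-\bar w_jn^{-1}\sum_{s\in\mathsf B}\widehat\omega_{js}-\omega_{jt},&t\in\mathsf C,\\-\omega_{jt},&\text{otherwise.}\end{cases}$$

Each $d_{jt}$ is $\mathcal F_{t-1}$-measurable, by Lemma 6(a). By Lemmas 5 and 6(b), it is $O_{\rm m}(T^{-\eta})$ on $\mathsf B$ and $O_{\rm m}(1)$ at the other $O(n)$ dates. Therefore

$$E|\mathcal T_2|^2\le\frac{|\Sigma|}{NT}\sum_{j,t}E|d_{jt}|^2\le C(T^{-2\eta}+n/T).\qquad■$$

**Proof of Theorem 2.** Lemma 4 gives $\Pr(\widehat G=G)\to1$. It also shows that, on $\mathcal E$, $\check\beta$ lies in $\mathbb B=\{\beta:|\beta-\beta_0|\le T^{-1/4}\}$.

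By Lemma 6(b), $\sup_{\mathbb B}|w_j(\beta)-1|=O_{\rm m}(T^{-1/4})$ and $\sup_{\mathbb B}|\nabla w_j(\beta)|=O_{\rm m}(1)$. Then (A.8) and Lemma 3 give

$$\sup_{\mathbb B}|\bar M(\beta)-J|=o_p(1).\tag{A.9}$$

They also show that $\bar M^{-1}$, $\Psi$ and the derivatives of $\bar M$ and $\Psi$ are $O_p(1)$ uniformly on $\mathbb B$. By (A.7), there is $K_T=O_p(1)$ such that, with probability tending to one,

$$|D\{\Phi(\beta)-\beta_0\}|\le K_T,\qquad|D\{\Phi(\beta)-\Phi(\beta')\}|\le K_T|\beta-\beta'|\qquad(\beta,\beta'\in\mathbb B).$$

Recall that $|D^{-1}|\le T^{-1/2}$. With probability tending to one, $\Phi$ therefore maps $\mathbb B$ into itself with Lipschitz constant at most $1/2$. Its fixed point $\beta^\infty$ satisfies

$$|D\{\beta^\infty-\Phi(\beta_0)\}|\le K_TT^{-1/2}|D(\beta^\infty-\beta_0)|.$$

By (A.7), (A.9) and Lemma 7, $\sqrt ND\{\Phi(\beta_0)-\beta_0\}=J^{-1}\xi+o_p(1)$, which is $O_p(1)$. The last display shows that $\beta^\infty$ has the same expansion.

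After $\lceil\log_2N\rceil$ iterations, the distance to $\beta^\infty$ is at most $2T^{-1/4}/N$. One more iteration gives $\sqrt N|D(\widehat\beta-\beta^\infty)|\le2K_TT^{-1/4}$. Consequently,

$$\sqrt ND(\widehat\beta-\beta_0)=J^{-1}\xi+o_p(1)=\sqrt ND(\widetilde\beta-\beta_0)+o_p(1).\tag{A.10}$$

Since $|\mathcal I^{1/2}v|=|J^{1/2}\sqrt NDv|$ for all $v$, the first limit follows. Theorem 1(a) gives the second. The third follows from (A.7), (A.9) and $|J^{-1}|=O_p(1)$. ■

**Proof of Corollary 1.** The rates follow from (A.10), (3.2) and the two bounds on $D_c^{-1}$.

Put $\psi=\mathbf e_c\otimes\Lambda(\theta_{0,c})v$ and $\sigma_T=|\mathcal I^{-1/2}\psi|$. By (3.2), the numerator of the statistic is $\psi^\top(\widehat\beta-\beta_0)$. Divided by $\sigma_T$, it is asymptotically standard normal, by Theorem 2 and the conditional limit in Theorem 1(a). In particular $v^\top(\widehat\theta_c-\theta_{0,c})=O_p(\sigma_T)$.

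Now $|\widehat\psi-\psi|=\sqrt p\,|v^\top(\widehat\theta_c-\theta_{0,c})|$ and $|\mathcal I^{-1/2}|=o_p(1)$. Hence $|\mathcal I^{-1/2}(\widehat\psi-\psi)|=o_p(\sigma_T)$. With the third limit of Theorem 2, this shows that the denominator is $\sigma_T(1+o_p(1))$. ■

**Proof of Theorem 3.** Define a law $Q_0$ for one unit as follows. The label $g$ is uniform on $\{1,2\}$. The variables $\mu,x_t,\epsilon_t$ are independent standard normal and independent of $g$. The slopes are $1$ and $0$. Write $x^t=(x_1,\dots,x_t)$, and let $\mathcal O=(x^T,y^T)$ be the observed data.

Let $\mathbb H$ be the linear space of sums $h=\sum_{t=1}^Th_t$. Here $h_t$ is a bounded function of $(g,\mu,x^t,y^{t-1})$ whose integral over $x_t$ against the standard normal density $\varphi$ is zero.

We claim that $\{E[h\mid\mathcal O]:h\in\mathbb H\}$ is dense among the centered square-integrable functions of $\mathcal O$. Let $f$ be such a function that is orthogonal to $\mathbb H$, and suppose that it depends only on $(x^t,y^t)$. Orthogonality to every $h_t$ means that $E[f\mid g,\mu,x^t,y^{t-1}]$ does not depend on $x_t$.

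Fix $(x^{t-1},y^{t-1})$ outside a null set, and put $\bar f(m,x)=\int f(x^{t-1},x,y^{t-1},y)\varphi(y-m)\,dy$. Given this history, $(g,\mu,x_t)$ has a positive density. The two groups therefore yield functions $f_1,f_2$ with

$$\bar f(m,x)=f_1(m-x)=f_2(m)\quad\text{for almost all }(m,x).$$

It follows that $\bar f$ is constant almost everywhere. By completeness of the normal location family, $f$ does not depend on $(x_t,y_t)$. Backward induction from $t=T$ gives $f=0$, which proves the claim.

Let $s=\mathbf 1(g=1)\sum_tx_t\epsilon_t$ be the score for the first slope. Given $\varepsilon>0$, choose $h\in\mathbb H$ with $\|E[s-h\mid\mathcal O]\|_2\le\varepsilon$. For small $\tau\ge0$, let $Q_\tau$ have first slope $1+\tau$, and let $x_t$ have conditional density $(1-\tau h_t)\varphi$ given the past and $(g,\mu)$. This path is differentiable in quadratic mean at zero, with score $s-h$.

Take $\tau=3H/\sqrt N$. By (K6), the total variation distance between the laws of $N$ observed units under $Q_0$ and $Q_\tau$ has upper limit at most $3H\varepsilon$. No estimate is within $H/\sqrt N$ of both $1$ and $1+\tau$. Under one of the two laws, the error probability is therefore at least $(1-3H\varepsilon)/2-o(1)$.

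For large $N$ we have $\prod_t(1-\tau h_t)\le2$. Conditionally on all labels and fixed effects, both laws then belong to $\mathcal M_{N,T}$, unless a group has fewer than $N/3$ members. That event has probability tending to zero. Letting $\varepsilon\downarrow0$ completes the proof. ■

## A.3 Auxiliary Lemma

**Lemma 8.** *Let $\upsilon_{it}$ stack $\Delta x_{it}^{(1)}$ and the deviation of $x_{it}^{(0)}$ from a unit-specific level. Suppose that $\upsilon_{it}=\sum_{l\ge0}\Gamma_{il}e_{i,t-l}$ with $\sum_l|\Gamma_{il}|\le C$, and that its spectral density has eigenvalues uniformly bounded away from zero. For each $i$, let the coordinates of the $e_{it}$ be standardized, $O_{\rm m}(1)$, and independent across coordinates and dates. Then Assumption 3 holds.*

**Proof of Lemma 8.** Part (a) follows from (K1). For vector polynomials $f,f'$, let $|f|_1$ and $|f|_2$ be the $\ell^1$ and $\ell^2$ norms of the coefficients. The spectral bound gives $E(f(L)^\top\upsilon_{it})^2\ge c_1|f|_2^2$ for some $c_1>0$.

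The sum of $(f(L)^\top\upsilon_{it})(f'(L)^\top\upsilon_{it})$ over $m$ dates is a quadratic form $e^\top A^\top A'e$, with $|A|\le C|f|_1$ and $|A'|_{\rm F}\le C\sqrt m|f'|_2$. By (K2), it deviates from its mean by $O_{\rm m}(\sqrt m|f|_1|f'|_2)$. Part (b) follows, because $v^\top\mathbf d_{it}=f(L)^\top\upsilon_{it}$ for an injective linear map $v\mapsto f$.

For (c), take $1\le b\le m/2$. The centered sum of squares of $x^{(1)}_{it}$ over $I$ dominates

$$\tfrac14\sum_{t,\,t-b\in I}(x^{(1)}_{it}-x^{(1)}_{i,t-b})(x^{(1)}_{it}-x^{(1)}_{i,t-b})^\top .$$

This matrix has mean at least $2c_2mb\,\mathbb I$ for some $c_2>0$, and fluctuations $O_{\rm m}(m^{1/2}b^{3/2})$. Its smallest eigenvalue is thus below $c_2mb$ with probability at most $C_K(b/m)^K$. For large $u$, take $b=\lceil m/(c_2u)\rceil$. ■

## A.4 Known Results

**(K1) Burkholder's inequality** (Hall and Heyde, 1980, Ch. 2, with Minkowski's inequality). For martingale differences $d_t$ and $r\ge2$, $\|\sum_td_t\|_r\le C_r(\sum_t\|d_t\|_r^2)^{1/2}$.

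**(K2) Quadratic forms** (Whittle, 1960). If $e$ has independent centered $O_{\rm m}(1)$ coordinates, then $e^\top Ae-Ee^\top Ae=O_{\rm m}(|A|_{\rm F})$, where $|\cdot|_{\rm F}$ is the Frobenius norm.

**(K3) Martingale central limit theorem** (Hall and Heyde, 1980, Corollary 3.1). Suppose that the predictable variance of a martingale difference array tends in probability to $\mathbb I$, and that the sum of its conditional fourth moments tends in probability to zero. Then the row sums converge to $N(0,\mathbb I)$.

**(K4) Decay of inverses** (Jaffard, 1990). If $A$ is invertible on $\ell^2(\mathbb Z^{d_v})$ and $|A_{ss'}|\le C(1+|s-s'|)^{-\alpha}$ with $\alpha>d_v$, then $A^{-1}$ satisfies the same bound with another constant. One constant serves for all the matrices $\Sigma$ in our sequence and all their principal submatrices. To see this, translate these countably many matrices to disjoint sets of sites, complete the resulting block-diagonal operator by the identity, and apply the theorem once.

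**(K5) Local asymptotic minimax theorem** (Hájek and Le Cam; see van der Vaart, 1998, Ch. 8). For $\ell$ as in Theorem 1 and $\varepsilon>0$, there is a finite set $\mathbb T$ with the following property. In any locally asymptotically normal sequence of experiments with identity information, every estimator $\tau^*$ satisfies $\liminf\max_{\tau\in\mathbb T}E_\tau\ell(\tau^*-\tau)\ge E\ell(N(0,\mathbb I))-\varepsilon$.

**(K6) Induced scores** (van der Vaart, 1998, Chs. 7 and 25). If a path is differentiable in quadratic mean with score $s$, then so is the induced path of a statistic $\mathcal O$, with score $E[s\mid\mathcal O]$. The total variation distance between its $N$-fold products at $0$ and $u/\sqrt N$ has upper limit at most $|u|\,\|E[s\mid\mathcal O]\|_2$.
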